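# Tight Bounds for Multiagent Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator scores $\ell$ agents by one monotone function of their observed features, and wants all of them to spend their effort on admissible actions. Alon et al. (2020) showed that finding such a mechanism is polynomial for a constant number of features and NP-complete in general. We strengthen both halves of this result. First, we solve the problem in time $N^{O(d)}$, where $N$ is the input length and $d$ is at most the *smallest* of the numbers of features, admissible actions and agents. Second, on unrestricted instances, we approximate the least achievable gain from gaming within a factor of $O(\log^2\ell)$ in polynomial time. Under the Exponential Time Hypothesis, both the exponent and the approximation ratio are optimal up to constant factors.

## 1 Introduction

An instructor preparing an online course may know that the class contains only three or four kinds of students. The platform records hundreds of scores for each student, and these must be combined into one grade by a rule announced in advance. Can the instructor efficiently find a rule under which every kind of student does best by studying honestly? If the class is too varied for that, can she at least find a rule under which shortcuts save little work?

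Kleinberg and Raghavan (2019) formalized such questions for one *agent*, who divides effort among *actions* that produce observable *features*. Alon, Dobson, Procaccia, Talgam-Cohen and Tucker-Foltz (2020) treated many agents facing a common *mechanism*. They characterized when a monotone mechanism can keep all agents on admissible actions, and classified eight versions of the design problem by complexity.

Their characterization asks for an assignment of effort profiles with a certain acyclicity property, and there is a continuum of assignments. Their algorithm searches it by decomposing the feature space, which is efficient only when features are few. For many features they prove NP-completeness, using many agents and many admissible actions. Neither result answers the instructor. We therefore ask:

> *Which parameter governs the cost of incentivizing all agents, and how well can we do when no parameter is small?*

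### 1.1 Our Results

Let $n$, $m$, $a$ and $\ell$ be the numbers of features, actions, admissible actions and agents, and let $N$ be the input length. Let $r$ be the largest rank of an agent's conversion matrix restricted to admissible actions, and set
$$d:=\min\{r,\ell\}\le\min\{n,a,\ell\}.$$
We keep the problem numbering of Alon et al. and focus on Problem 2, the subject of their Theorems 3.1 and 3.3.

**Exact incentives.** Whenever Problem 2 has a solution, it has one in which every agent uses at most $d$ actions. We find such a solution in time
$$\min\{(a\ell)^d,\,2^{a+\ell}\}\cdot\mathrm{poly}(N)$$
(Theorem 3.2). This gives the bold entries of Table 1. It also improves the case of few features. The earlier algorithm builds an arrangement in $\mathbb R^n$ from polytopes that may have on the order of $m^{\lfloor n/2\rfloor}$ facets, so its analysis gives an exponent quadratic in $n$. Ours is linear, which is optimal under the Exponential Time Hypothesis (ETH) by Theorem 3.4.

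| Problem | Mechanism | Goal | Admissible set | Const. $n$ | Const. $a$ | Const. $\ell$ |
|---|---|---|---|---|---|---|
| 1, 5 | monotone, linear | all agents | profile | P | P | P |
| 2 | monotone | all agents | actions | P | **P** | **P** |
| 3 | monotone | max # | profile | NP-c | NP-c | P† |
| 4 | monotone | max # | actions | NP-c | NP-c | **P** |
| 6 | linear | all agents | actions | P | NP-c ($a\ge2$) | P† |
| 7, 8 | linear | max # | profile, actions | P | NP-c | P† |

*Table 1: Bold entries rest on Theorem 3.2, and entries marked † follow by routine enumeration. The rest come from the algorithms and reductions of Alon et al. For a prescribed profile, $a$ is the size of its support.*

**Approximate incentives.** Let $\rho^*$ be the best achievable bound on the factor by which gaming reduces the effort needed for a score (defined in Section 2). On every instance we find, in polynomial time, a monotone mechanism with factor
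$$O(\log(2d)\log(2\ell))\cdot\rho^*$$
(Theorem 3.5). The ratio is $O(\log^2\ell)$ however many features and actions there are. Under ETH, no polynomial-time algorithm achieves $o(\log^2\ell)$, even when an exact solution is promised to exist (Theorem 3.7).

For linear mechanisms, the corresponding ratio is $\ell^{\Omega(1)}$ under ETH (Theorem 4.2). Problems 2 and 6 have identical entries in the earlier classification, but the monotone problem is exponentially better approximable.

### 1.2 Related Work

The closest work is that of Alon et al. (2020), whose bounds are, to our knowledge, the best previously available for this model. The procedure of peeling off a top set of agents is theirs. So is the pattern, used in our reductions, of one agent who must avoid imitation by all the others. Later papers on incentivizing improvement use other agent models or objectives (Haghtalab et al. 2020; Ahmadi et al. 2022; Efthymiou et al. 2025).

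Once profiles are fixed, designing a monotone mechanism amounts to rationalizing observed choices. Our mechanism (3) is a version of the utility function of Afriat (1967), as extended to general budget sets by Forges and Minelli (2009). The quantity $1/\rho$ below is the efficiency level of Afriat (1973). Our contribution concerns *finding* the profiles.

Lemma 3.3 adapts a geometric idea from bounds on the number of holes in a union of convex sets: a hole is charged to the intersection of a few of the sets. See Kovalev (1988), Aronov et al. (2016) and Keller and Perles (2026) for that subject.

Our approximation algorithm uses the greedy rule of Chvátal (1979). Its lower bound combines a multiscale gadget with the many-prover consistency argument of Feige (1998). Like Dinur and Manurangsi (2018), we use ETH to afford an alphabet much larger than the constraint graph. The reductions for Theorem 3.4 adapt the encoding of cliques by boxes (Chan 2010) and the splitting technique behind lower bounds for $k$-SUM (Pătraşcu and Williams 2010).

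## 2 The Model

Each agent $s$ in a set $S$ of size $\ell$ has a rational matrix $\alpha^s\in\mathbb R_{\ge0}^{m\times n}$ with no zero column. Its rows are denoted $\alpha^s_j$. An effort vector $x\in\mathbb R^m_{\ge0}$ produces the features $F^s(x)=\sum_jx_j\alpha_j^s$. Write $\|x\|=\sum_jx_j$. A *profile* is an effort vector with $\|x\|\le1$. It is *admissible* if it is supported on a given set $A\subseteq[m]$.

A mechanism $M:\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$ is *monotone* if it is nondecreasing, and increases strictly when all features do. It is *linear* if $M(p)=\beta\cdot p$ for some nonzero $\beta\ge0$.

For $\rho\ge1$, we say that $M$ *$\rho$-incentivizes* the profile $x$ for agent $s$ if
$$M(F^s(x))\ge M(F^s(y))\quad\text{for all }y\ge0\text{ with }\|y\|\le1/\rho .$$
An instance is *$\rho$-feasible* if some monotone mechanism $\rho$-incentivizes an admissible profile for every agent. Let $\rho^*$ be the infimum of such $\rho$.

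With ties broken in favor of admissible profiles, Problem 2 is exactly the question of $1$-feasibility. For linear mechanisms, our definition is the usual multiplicative notion of approximate best response. For monotone mechanisms, an approximation measured in score would be vacuous, since one could add a huge constant to $M$. We therefore measure it in effort.

We assume that every agent has a nonzero admissible row, as otherwise no $\rho$ is feasible. We write $H_k=\sum_{i\le k}1/i$. ETH asserts that, for some $\eta>0$, 3SAT on $\nu$ variables cannot be solved in time $O(2^{\eta\nu})$.

The *imitation cost* of a feature vector $p\ge0$ for agent $t$ is
$$g_t(p):=\min\{\|y\|:y\ge0,\ F^t(y)\ge p\}=\max_{\beta\in P_t}\beta\cdot p, \tag{1}$$
where $P_t=\{\beta\ge0:\alpha^t_j\cdot\beta\le1\text{ for all }j\}$. The equality is LP duality, and $P_t$ is bounded because $\alpha^t$ has no zero column. Thus $g_t$ is continuous, positively homogeneous, subadditive, nondecreasing, and positive away from $0$. It follows that $g_t$ increases strictly when all coordinates do. We abbreviate $G_{st}(x):=g_t(F^s(x))$.

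For a nonempty set $R\subseteq S$ and positive thresholds $c=(c_t)_{t\in R}$, the *escape cost* of $s$ is
$$\mathrm{esc}_s(R,c):=\min\{\|x\|:x\in\mathbb R^A_{\ge0},\ G_{st}(x)\ge c_t\text{ for all }t\in R\}. \tag{2}$$
The feasible set is closed and nonempty, so the minimum is attained. We omit $c$ when all thresholds equal $1$.

### 2.1 An Example

The constraints in (2) bound convex functions from below, so the problem is not convex.

**Example 2.1.** Agent $s$ has admissible rows $(1,0)$ and $(0,1)$. All rows of agent $t$ equal $(\frac12,2)$, and all rows of agent $t'$ equal $(2,\frac12)$. To escape $\{t,t'\}$, agent $s$ must leave both of the boxes $[0,\frac12)\times[0,2)$ and $[0,2)\times[0,\frac12)$. A single action requires effort $2$, while the optimum $(\frac12,\frac12)$ requires effort $1$.

The optimum is also the *most* expensive point of $[0,\frac12]^2$, the set of points that both rivals can match. That point can be found by a linear program. Lemma 3.3 shows that such a reversal is always available.

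## 3 Monotone Mechanisms

We first express feasibility through imitation costs. We then solve the escape problem exactly and approximately, and in each case state a matching lower bound. The hardness proofs appear in the appendices.

### 3.1 Tiers and Rankings

Fix $\rho\ge1$. For $s\in U\subseteq R$, a *witness* for $(s,U,R)$ is an admissible profile $x$ with
$$\rho G_{st}(x)\ge1\ \ (t\in U),\qquad \rho G_{st}(x)>1\ \ (t\in R\setminus U).$$
A nonempty set $U\subseteq R$ is a *top tier* of $R$ if each $s\in U$ has such a witness.

A *ranking* consists of levels $i(s)\in[\ell]$, admissible profiles $x^s$ and a margin $\delta>0$ such that
$$\rho G_{st}(x^s)\ge1\ \text{ if }i(t)=i(s),\qquad \rho G_{st}(x^s)\ge1+\delta\ \text{ if }i(t)>i(s).$$

For $\rho=1$, the equivalence below restates the characterization of Alon et al.

**Theorem 3.1.** *The following are equivalent:*

1. *The instance is $\rho$-feasible.*
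2. *Every nonempty $R\subseteq S$ has a top tier.*
3. *There is a ranking.*

*Given a ranking, set $L=(1+\delta)/\delta$. Then every $x^s$ is $\rho$-incentivized by the continuous, piecewise linear, monotone mechanism*
$$M(p)=(1+\delta)L^\ell+\min_{t\in S}L^{i(t)}\big(\rho g_t(p)-1-\delta\big). \tag{3}$$
*Moreover,*
$$\rho^*=\max_{\emptyset\ne R\subseteq S}\ \min_{s\in R}\ \mathrm{esc}_s(R). \tag{4}$$

*Proof.* ($1\Rightarrow2$) Suppose $M$ $\rho$-incentivizes admissible profiles $x^s$, and let $p_s=F^s(x^s)$. Let $U$ consist of the agents of $R$ with the highest score $M(p_s)$. Take $s\in U$ and $t\in R$.

If $\rho g_t(p_s)<1$, then $t$ can match $p_s$ and spread the rest of a budget of $1/\rho$ over all actions. This exceeds $p_s$ in every coordinate, and so scores more than $M(p_s)\ge M(p_t)$, a contradiction. If $t\notin U$ and $\rho g_t(p_s)\le1$, then $t$ can score at least $M(p_s)>M(p_t)$ with that budget, again a contradiction. Hence $U$ is a top tier, with the profiles $x^s$ as witnesses.

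($2\Rightarrow3$) Repeatedly remove a top tier of the remaining agents, and give the $i$th tier level $i$. Only finitely many strict inequalities are involved, so they have a common margin.

($3\Rightarrow1$) The function (3) is nonnegative. It is monotone because each of its finitely many terms is. Let $s$ have level $i$. If $\|y\|\le1/\rho$, then the term $t=s$ at $F^s(y)$ is at most $-\delta L^i$. At $F^s(x^s)$, every term is at least $-\delta L^i$:

- terms of level $i$ are at least $-\delta L^i$ by the definition of a ranking;
- terms of larger level are nonnegative;
- terms of smaller level are at least $-(1+\delta)L^{i-1}=-\delta L^i$.

It remains to prove (4). If $x$ is a witness for $(s,U,R)$, then $\rho x$ shows that $\mathrm{esc}_s(R)\le\rho$. This gives the inequality $\ge$.

For the reverse inequality, use the following *ordering procedure*. Start with $R=S$. For each $s\in R$, take a solution of the escape problem for $R$. Remove the agent whose solution is cheapest, give it the next level, and repeat. Let $\rho_0$ be the largest cost selected. We have $\rho_0\ge1$, since $G_{ss}(x)\le\|x\|$. For any $\delta>0$, dividing the selected solutions by $\rho_0$ gives a ranking for $\rho=(1+\delta)\rho_0$. If optimal solutions are used, then $\rho_0$ is at most the right side of (4). □

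### 3.2 Incentivizing All Agents Exactly

Define
$$\Phi:=\sum_{k=1}^d\binom ak\binom\ell k\le\min\{(a\ell)^d,\,2^{a+\ell}\}.$$

**Theorem 3.2.** *Given an instance and a rational $\rho\ge1$, one can decide $\rho$-feasibility in time $\Phi\cdot\mathrm{poly}(N)$. If the instance is $\rho$-feasible, the algorithm returns a mechanism of the form (3), together with $\rho$-incentivized admissible profiles that use at most $d$ actions each.*

Problem 1 is the special case $a=1$: add the prescribed profile as a new action, and declare only that action admissible. The theorem thus contains both polynomial-time results of Alon et al. for monotone mechanisms.

Write $z\prec z'$ if $(\sum_jz_j,z_1,z_2,\dots)$ is lexicographically smaller than the corresponding vector for $z'$. This total order is invariant under translation and positive scaling, and $\{z:z\prec0\}$ is convex. For fixed $s$, $R$ and $c$, and for $J\subseteq A$ and $T\subseteq R$, let
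$$Q(J,T):=\{x\in\mathbb R^J_{\ge0}:G_{st}(x)\le c_t\text{ for all }t\in T\}.$$
The inequalities point the opposite way from those in (2), so this set is convex.

**Lemma 3.3.** *Let $x^*$ be the $\prec$-smallest feasible point of (2), and let $J$ be its support. Then $|J|\le d$. Moreover, there is a set $T\subseteq R$ with $|T|=|J|$ such that $x^*$ is the $\prec$-largest point of $Q(J,T)$.*

*Proof.* The point $x^*$ exists because the optimal solutions form a compact set. It is nonzero because the thresholds are positive. Put $k=|J|$ and $R_0=\{t\in R:G_{st}(x^*)=c_t\}$.

For $t\in R_0$, choose $\beta_t$ attaining the maximum in (1) at $F^s(x^*)$. Define a linear function on $\mathbb R^J$ by
$$\lambda_t(z)=\beta_t\cdot\sum_{j\in J}z_j\alpha_j^s .$$
Then $\lambda_t\le G_{st}$ on $\mathbb R^J_{\ge0}$, and $\lambda_t(x^*)=c_t$.

We claim that no $z\in\mathbb R^J$ satisfies both $z\prec0$ and $\lambda_t(z)\ge0$ for all $t\in R_0$. Otherwise, consider $x^*+\eta z$ for small $\eta>0$. It is nonnegative. It meets the constraints in $R_0$ because $G_{st}\ge\lambda_t$, and the other constraints by continuity. It also precedes $x^*$, a contradiction.

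So the convex set $\{z\prec0\}$ and the sets $\{\lambda_t\ge0\}$, $t\in R_0$, have no common point in $\mathbb R^J$. By Helly's theorem, some $k+1$ or fewer of them have no common point. The set $\{z\prec0\}$ must be among these, since all the others contain $0$. We obtain $T\subseteq R_0$ with $|T|\le k$ such that
$$\lambda_t(z)\ge0\text{ for all }t\in T\quad\Longrightarrow\quad z\succeq0. \tag{5}$$

If $\lambda_t(z)=0$ for all $t\in T$, then (5) applies to both $z$ and $-z$, so $z=0$. This has two consequences. First, $|T|=k$, and so $k\le\ell$. Second, the rows $\alpha^s_j$, $j\in J$, are linearly independent, and so $k\le r$.

Finally, $x^*\in Q(J,T)$ because $T\subseteq R_0$. Any $x\in Q(J,T)$ satisfies
$$\lambda_t(x)\le G_{st}(x)\le c_t=\lambda_t(x^*)\qquad(t\in T).$$
Applying (5) to $x^*-x$ gives $x\preceq x^*$. □

*Proof of Theorem 3.2.* **Solving (2).** Enumerate the at most $\Phi$ pairs $(J,T)$ with $1\le|J|=|T|\le d$. Skip those in which $J$ contains a zero row of $\alpha^s$. Each remaining set $Q(J,T)$ is nonempty and bounded, and it is the projection onto $x$ of the polyhedron
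$$x\in\mathbb R^J_{\ge0},\qquad y^t\ge0,\quad\|y^t\|\le c_t,\quad F^t(y^t)\ge F^s(x)\quad(t\in T).$$
Its $\prec$-largest point can therefore be found in polynomial time by lexicographic linear programming. Test each such point for feasibility in (2) using (1), and keep the cheapest feasible one. By Lemma 3.3 it is optimal.

**Finding witnesses.** Suppose $x$ is a witness for $(s,U,R)$. For $t\in R$, choose a vertex $\beta_t$ of $P_t$ that attains $G_{st}(x)$. Consider the linear program that maximizes $\delta'\le1$ over admissible profiles $x'$, subject to
$$\rho\beta_t\cdot F^s(x')\ge1\ \ (t\in U),\qquad\rho\beta_t\cdot F^s(x')\ge1+\delta'\ \ (t\in R\setminus U).$$
Its optimum is positive, and its bit length is bounded by a fixed polynomial in $N$. So the optimum is at least $\delta:=2^{-N^C}$, for an absolute constant $C$.

Set $c_t=1$ on $U$ and $c_t=1+\delta$ on $R\setminus U$. It follows that a witness exists if and only if $\mathrm{esc}_s(R,c)\le\rho$. In that case, the computed optimum divided by $\rho$ is a witness with margin $\delta$ that uses at most $d$ actions.

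**Finding tiers.** This step is the marking procedure of Alon et al. Start with $U=R$. While some $s\in U$ has no witness for $(s,U,R)$, delete $s$ from $U$.

If a top tier $U^*$ is contained in $U$, then its witnesses remain witnesses with $U$ in place of $U^*$. So no member of $U^*$ is ever deleted. Consequently, either the final $U$ is a top tier, or it is empty and $R$ has no top tier. In the second case the instance is not $\rho$-feasible. In the first, we record witnesses for the final $U$ and continue with $R\setminus U$.

Starting from $R=S$, this takes $O(\ell^3)$ witness tests. It ends with a ranking or with a proof of infeasibility, and Theorem 3.1 supplies the mechanism. □

The support bound $d$ is attained (Appendix A). The exponent is also optimal, even when two parameters are small at once.

**Theorem 3.4.** *Under ETH, there is no computable $f$ for which Problem 2 can be solved in time $f(n+m)N^{o(n+m)}$, or in time $f(n+\ell)N^{o(n+\ell)}$.*

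The proof is in Appendix B. Under ETH, then, a set of parameters from $\{n,a,\ell\}$ makes Problem 2 fixed-parameter tractable exactly when it contains both $a$ and $\ell$.

### 3.3 Incentivizing All Agents Approximately

**Theorem 3.5.** *There is a polynomial-time algorithm that computes a number $\rho\le3\ln(2d)H_\ell\cdot\rho^*$, an admissible profile for each agent, and a monotone mechanism that $\rho$-incentivizes these profiles.*

An optimal escape may combine many actions against a single rival. We show that little is lost by escaping each rival through one action alone.

**Lemma 3.6.** *Given $s$ and $R$, one can compute in polynomial time a vector $x\in\mathbb R^A_{\ge0}$ such that $G_{st}(x)\ge1$ for all $t\in R$ and $\|x\|\le2\ln(2d)H_\ell\cdot\mathrm{esc}_s(R)$.*

*Proof.* Ignore the zero rows of $\alpha^s$, and compute $w_{tj}=g_t(\alpha^s_j)>0$ for $t\in R$ and $j\in A$. Say that effort $y$ on action $j$ *covers* $t$ if $w_{tj}y\ge1$. By monotonicity, every $x$ with $x_j\ge y$ then has $G_{st}(x)\ge1$.

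Start with $x=0$ and $C=R$. While $C\ne\emptyset$, choose the pair $(j,y)$ with the least effort per covered member of $C$. Add $y$ to $x_j$, and delete the covered agents from $C$. Only the values $y=1/w_{tj}$ need to be tried, so this takes polynomial time.

Let $E=\mathrm{esc}_s(R)$. Fix a round, let $\theta$ be its effort per covered agent, and put $\Lambda=\theta|C|/E$. We claim that $\Lambda\le2\ln(2d)$. Since $2\ln 2>1$, we may assume $\Lambda\ge1$.

Take the optimum $x^*$ of Lemma 3.3, with support $J$, and put $\xi=x^*/E$. Subadditivity gives $\sum_jw_{tj}x_j^*\ge G_{st}(x^*)\ge1$. Hence
$$\sum_{j\in J}\min\{1,w_{tj}x^*_j\}\ge1\qquad(t\in C). \tag{6}$$

By the choice of $\theta$, effort $y$ on any one action covers at most $y/\theta$ members of $C$. Apply this with $y=x_j^*/u$, where $u\in(0,1]$. For a uniformly random $t\in C$, we get
$$\Pr[w_{tj}x_j^*\ge u]\le\frac{\xi_j}{u\Lambda}.$$
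Therefore
$$\mathbb E\min\{1,w_{tj}x_j^*\}\le\int_0^1\min\Big\{1,\frac{\xi_j}{u\Lambda}\Big\}\,du=\frac{\xi_j}{\Lambda}\Big(1+\ln\frac{\Lambda}{\xi_j}\Big).$$
Sum over $j\in J$ and use (6). Since $\xi$ is a probability vector with at most $d$ nonzero entries, its entropy is at most $\ln d$. We obtain
$$\Lambda\le1+\ln\Lambda+\ln d\le\Lambda/2+\ln2+\ln d,$$
which proves the claim.

Each agent is thus covered at a price of at most $2\ln(2d)E/|C|$, where $C$ is the uncovered set at that time. These prices sum to at most $2\ln(2d)H_\ell E$. □

*Proof of Theorem 3.5.* Run the ordering procedure from the proof of Theorem 3.1, using the solutions of Lemma 3.6. By (4), every selected cost is at most $2\ln(2d)H_\ell\rho^*$. Take $\delta=\frac12$ and output (3). □

One logarithm in this bound comes from greedy covering, and the other from the different scales at which an action can be useful. In general, both are necessary.

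**Theorem 3.7.** *There is a constant $c>0$ such that the following hold for instances with sufficiently many agents.*

1. *Under ETH, no polynomial-time algorithm distinguishes $1$-feasible instances from instances with $\rho^*\ge c\log^2\ell$.*
2. *It is NP-hard to distinguish $1$-feasible instances from instances with $\rho^*\ge c\log\ell\log\log\ell$.*

The proof is in Appendix C.

### 3.4 Incentivizing a Maximum Number of Agents

**Corollary 3.8.** *Problems 3 and 4 can be solved in time $2^\ell\Phi\cdot\mathrm{poly}(N)$. In particular, they are polynomial for a constant number of agents.*

*Proof.* Apply Theorem 3.2 with $\rho=1$ to every subset of the agents. □

For unbounded $\ell$, the *number* of incentivized agents admits no guarantee like Theorem 3.5. If the Feedback Vertex Set reduction of Alon et al. is applied to a graph whose edges all run in both directions, then the incentivizable sets are the independent sets. Approximation within $\ell^{1-\varepsilon}$ is therefore NP-hard for every $\varepsilon>0$ (Zuckerman 2007).

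## 4 Linear Mechanisms

### 4.1 Algorithmic Results

The following routine observation completes Table 1.

**Proposition 4.1.** *Problems 5–8 can be solved in time $(a+1)^\ell\,\mathrm{poly}(N)$.*

*Proof.* In the variants with admissible actions, guess for each agent either an admissible action of highest marginal payoff, or that the agent is left out. In the variants with a prescribed profile, guess the set of incentivized agents. For these agents, every action in the profile's support must have highest marginal payoff, and the profile must use the whole budget. Each guess gives linear constraints on $\beta$, to which we add $\beta\ge0$ and $\sum_i\beta_i=1$. □

### 4.2 Hardness Results

**Theorem 4.2.** *Under ETH, there is a constant $\gamma'>0$ such that no polynomial-time algorithm distinguishes the following cases:*

1. *Some linear mechanism $1$-incentivizes admissible profiles for all agents.*
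2. *No linear mechanism $\ell^{\gamma'}$-incentivizes admissible profiles for all agents.*

The proof is in Appendix D. The contrast with Theorem 3.5 has a simple source. Mechanism (3) lets us handle the agents one after another, whereas a linear mechanism must serve all of them with one weight vector.

## 5 Discussion

The number of features is only one of three upper bounds on the dimension of the monotone evaluation problem. Having few admissible actions or few kinds of agents serves equally well. When all three numbers are large, the best efficient approximation ratio is $\Theta(\log^2\ell)$, assuming ETH.

Theorem 3.5 bounds the effort that gaming can save. It does not assert that exact best responses are admissible, which would be NP-hard to guarantee. Our algorithms also use the linearity of effort conversion, and we leave agent-specific concave conversion functions open. Finally, it would be interesting to prove the $\log^2\ell$ lower bound assuming only $\mathrm P\ne\mathrm{NP}$.

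## A A Common Construction

A *guard system* consists of the following data.

- A *leader*, with a nonnegative row $h_j$ over a set of base features for each $j\in A$. No base feature is zero in all of these rows.
- At least one *guard*. Guard $t$ has a nonempty set $I_t$ of base features and a finite set $V_t\subset\mathbb R^{I_t}_{\ge0}$. No coordinate is zero throughout $V_t$.

For $x\in\mathbb R^A_{\ge0}$, let $\Gamma_t(x)$ be the least total weight of a nonnegative combination of $V_t$ that dominates $\sum_jx_jh_j$ on $I_t$.

If $V_t$ is a single positive vector $\theta$, then $\Gamma_t(x)=\max_{i\in I_t}p_i/\theta_i$, where $p=\sum_jx_jh_j$. In this case $\Gamma_t(x)\ge1$ expresses the *clause* $\bigvee_{i\in I_t}(p_i\ge\theta_i)$.

Given $\kappa\ge1$, we turn the system into an instance. Add a feature $0$, with unit vector $e_0$. Let $\Theta$ be $2\kappa$ times the largest entry of the rows $h_j$.

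| Agent | Admissible rows | Inadmissible rows |
|---|---|---|
| Leader | $h_j$, with $0$ on feature $0$ | $\kappa e_0$ |
| Guard $t$ | $e_0$ | for each $v\in V_t$: $v$ on $I_t$, $\Theta$ on other base features, $0$ on feature $0$ |

Rows are repeated as needed so that all agents have the same action set.

**Lemma A.1.**

1. *If the instance is $\rho$-feasible and $\rho\le\kappa$, then the leader's incentivized profile $x$ satisfies $\rho\Gamma_t(x)\ge1$ for every guard $t$.*
2. *Suppose some admissible profile $x$ satisfies $\Gamma_t(x)\ge1$ for every guard. If $\kappa=1$, or if all these inequalities are strict, then the instance is $1$-feasible.*

*Proof.* Let $p$ be the features of an admissible profile $x$ of the leader. Then $g_t(p)$ is the maximum of $\Gamma_t(x)$ and the numbers $p_i/\Theta$ for base features $i\notin I_t$. The latter are at most $1/(2\kappa)$.

For part 1, take the top tier $U$ of $S$ from the proof of Theorem 3.1. The leader can match any admissible profile of a guard at cost at most $1/\kappa\le1/\rho$. So if $U$ contains a guard, it also contains the leader. Since $U$ is nonempty, the leader is in $U$. Hence $\rho g_t(p)\ge1$ for every guard. As $\rho/(2\kappa)<1$, this gives $\rho\Gamma_t(x)\ge1$.

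For part 2, let $y$ be the leader's cheapest effort vector that matches $p$. It uses only admissible actions, and $0<\|y\|\le1$. Replace $x$ by $y/\|y\|$. No $\Gamma_t$ decreases, and the leader's own imitation cost for the new features is $1$.

Let every guard produce $e_0$. Its imitation cost is $1$ for each guard and $1/\kappa$ for the leader. If $\kappa=1$, putting everyone on level $1$ gives a ranking. If the inequalities are strict, put the leader on level $1$ and the guards on level $2$. □

For example, give the leader the $k$ unit vectors as rows, take the $k$ clauses $p_i\ge1/k$, and set $\kappa=1$. The instance is $1$-feasible and has $d=k$, and the leader must use all $k$ actions. So the support bound in Theorem 3.2 is attained.

## B Hardness of Exact Incentives

*Proof of Theorem 3.4.* We take $\kappa=1$. By Lemma A.1, the instance is $1$-feasible exactly when some admissible profile has $\Gamma_t\ge1$ for all guards.

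**Few features and actions.** Under ETH, $k$-Clique has no $f(k)N^{o(k)}$ algorithm (Chen et al. 2006). Let the input graph have vertices $0,\dots,\nu$. The base features are $X_i$ and $Y_i$ for $i\in[k]$. The leader has one action for each base feature, producing it at rate $k\nu$. It can therefore produce exactly the nonnegative vectors with $\sum_i(X_i+Y_i)\le k\nu$.

For $i\in[k]$ and integers $0\le h<\nu$, add the clause
$$(X_i\ge h+1)\vee(Y_i\ge\nu-h).$$
These clauses imply $\lfloor X_i\rfloor+Y_i\ge\nu$. Together with the budget, they force $X_i\in\{0,\dots,\nu\}$ and $Y_i=\nu-X_i$. Conversely, all such vectors satisfy them.

For these vectors, $X_i\ne h$ is equivalent to $(X_i\ge h+1)\vee(Y_i\ge\nu-h+1)$. For each $i<i'$ and each ordered pair $(h,h')$ of equal or nonadjacent vertices, add the clause expressing $(X_i\ne h)\vee(X_{i'}\ne h')$.

All clauses can be satisfied exactly when the graph has a $k$-clique. The instance has polynomial size, and $n=m=2k+1$.

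**Few features and agents.** Under ETH, there is an $\eta>0$ such that Subset Sum with $\nu$ positive integers of $O(\nu)$ bits has no $O(2^{\eta\nu})$ algorithm. This follows from the sparsification lemma (Impagliazzo, Paturi, and Zane 2001) and the textbook reduction from 3SAT.

Let $W$ be the sum of the integers, and let $B\in[W]$ be the target. Split the integers into $k\ge2$ nonempty groups of size at most $\lceil\nu/k\rceil$. Let $Z_i$ be the set of subset sums of group $i$.

The base features are $X_i,Y_i$ for $i\in[k]$, and two further features $X,Y$. For $z\in Z_i$, the leader has an action $(i,z)$ with rates
$$X_i:\ kz,\qquad Y_i:\ k(W^2-z^2),\qquad X:\ kz,\qquad Y:\ k(W-z).$$
For $y\in Z_i$, put $\lambda_y(X_i,Y_i)=(2yX_i+Y_i)/(W^2+y^2)$. Guard $i$ has $I_i=\{X_i,Y_i\}$. Its set $V_i$ is the vertex set of the polygon
$$\{(X_i,Y_i)\ge0:\lambda_y(X_i,Y_i)\le1\text{ for all }y\in Z_i\}.$$
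This polygon is bounded and downward closed, and it has $O(|Z_i|)$ vertices. Hence
$$\Gamma_i(x)=\max_{y\in Z_i}\lambda_y(X_i,Y_i)=\max_{y\in Z_i}\ k\sum_{z\in Z_i}x_{i,z}\Big(1-\frac{(z-y)^2}{W^2+y^2}\Big).$$

The condition $\Gamma_i\ge1$ requires effort at least $1/k$ in group $i$. So all $k$ conditions hold exactly when each group receives effort $1/k$, concentrated on a single value $z_i$. In that case $X=\sum_iz_i$ and $Y=kW-X$. Two more guards, with clauses $X\ge B$ and $Y\ge kW-B$, enforce $\sum_iz_i=B$.

Here $n=2k+3$, $\ell=k+3$ and $N=2^{O(\nu/k)}\mathrm{poly}(\nu)$. For a large enough constant $k$, an $f(n+\ell)N^{o(n+\ell)}$ algorithm would solve Subset Sum in time $O(2^{\eta\nu})$. □

## C Hardness of Approximate Incentives

### C.1 Label Cover

A *Label Cover* instance is a bipartite multigraph with edge set $\mathcal E$ and no isolated vertices. Each edge $e$ carries a possibly partial map $\varphi_e$ from left labels to right labels. We write $u(e)$ for the left endpoint of $e$. A labeling satisfies $e$ if $\varphi_e$ maps the label of its left endpoint to the label of its right endpoint. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

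Moshkovitz and Raz (2010) reduce 3SAT of size $\nu$ to distinguishing value $1$ from value at most $\varepsilon$, where $\varepsilon$ may depend on $\nu$. The graph has size $\nu^{1+o(1)}\mathrm{poly}(1/\varepsilon)$, and labels have $\mathrm{poly}(1/\varepsilon)$ bits. The running time is polynomial in the sizes of the graph and the alphabets. Taking $\varepsilon=\nu^{-\gamma}$ for a small constant $\gamma$ gives the following.

**Fact C.1.** *For some $\gamma>0$, a 3SAT formula of size $\nu$ can be transformed in time $2^{O(\sqrt\nu)}$ into a Label Cover instance with $\mathrm{poly}(\nu)$ edges. Its value is $1$ if the formula is satisfiable, and at most $\nu^{-\gamma}$ otherwise.*

**Fact C.2** (Dinur and Steurer 2014, Corollary 1.4). *For every constant $C>0$, it is NP-hard to decide whether a Label Cover instance of size $\nu$, with alphabets of size at most $\nu$, has value $1$ or value at most $(\log\nu)^{-C}$.*

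### C.2 A Multiscale Gadget

**Lemma C.3.** *Let $b$ be a positive even integer, let $K\ge1$, and put $k=bK$. There is an explicit family $\mathcal W$ of at most $K2^b$ probability vectors on $[k]$ with the following property. For every $y\in\mathbb R^k_{\ge0}$ with $\sum_iy_i\le8k$, some $w\in\mathcal W$ satisfies*
$$w_iy_i\le\frac{32}{bH_K}\quad\text{for all }i\in[k].$$

*Proof.* Index the coordinates by a block $j\in[b]$ and a position $i\in[K]$. For a shift $h\in[K]$, let $r_h(i)=1+((i+h)\bmod K)$. For each shift $h$ and each set $B$ of $b/2$ blocks, include the vector
$$w_{j,i}=\begin{cases}\dfrac{2}{bH_K\,r_h(i)}&j\in B,\\[4pt]0&j\notin B.\end{cases}$$
Since $r_h$ permutes $[K]$, the entries sum to $1$.

Call block $j$ *spoiled* by $h$ if $y_{j,i}>16r_h(i)$ for some $i$. For a uniformly random $h$, each $r_h(i)$ is uniform on $[K]$. So block $j$ is spoiled with probability at most $\sum_iy_{j,i}/(16K)$, and the expected number of spoiled blocks is at most $8k/(16K)=b/2$.

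Some shift therefore leaves at least $b/2$ blocks unspoiled. Choosing $B$ among these gives the required vector. □

### C.3 The Reduction

**Lemma C.4.** *Let $b$, $K$ and $k$ be as in Lemma C.3. A Label Cover instance can be transformed into an evaluation instance with $\ell\le2^b\,\mathrm{poly}(|\mathcal E|,k)$ agents, in time polynomial in its size, $k$ and $2^b$, such that:*

1. *If the value is $1$, then the instance is $1$-feasible.*
2. *If the value is at most $1/(256k^6)$, then $\rho^*\ge bH_K/34$.*

*Proof.* **Tuples.** Fix a prime $q$ between $\max\{k,|\mathcal E|\}$ and twice that number. For a right vertex $v$ of degree $D$, number its edges $0,\dots,D-1$. Each pair $(\zeta,\zeta')\in\{0,\dots,q-1\}^2$ defines a *tuple* $(e_1,\dots,e_k)$ at $v$, in which $e_i$ has number
$$\big((\zeta+\zeta'i)\bmod q\big)\bmod D.$$
For a uniformly random pair, the edges $e_i$ are pairwise independent. Each of them equals any given edge at $v$ with probability at most $2/D$.

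**The guard system.** The leader has an action $(u,\sigma)$ for each left vertex $u$ and left label $\sigma$. Let $\pi(u)=\deg(u)/|\mathcal E|$. For a right label $\tau$, define the following linear functions of the leader's profile $x$:
$$z_{u,\sigma}=\frac{x_{u,\sigma}}{\pi(u)},\qquad z_u=\sum_\sigma z_{u,\sigma},\qquad z_{e,\tau}=\sum_{\sigma:\varphi_e(\sigma)=\tau}z_{u(e),\sigma}.$$
There is one guard $t$ for each tuple and each $w\in\mathcal W$. This guard has its own base feature for each right label $\tau$, on which the leader produces
$$\frac{\|x\|}{k}+\sum_{i=1}^kw_iz_{e_i,\tau}. \tag{7}$$
The set $I_t$ consists of these features, and $V_t$ contains only the all-ones vector. So $\Gamma_t(x)$ is the maximum of (7) over $\tau$. Apply the construction of Appendix A with $\kappa=k$. The bounds on size and time are immediate.

**Completeness.** Given a labeling that satisfies every edge, put effort $\pi(u)$ on $(u,\sigma)$, where $\sigma$ is the label of $u$. The total effort is $1$. For a tuple at $v$, take $\tau$ to be the label of $v$. Then (7) equals $1+1/k>1$. By Lemma A.1, the instance is $1$-feasible.

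**Soundness.** Suppose the value is at most $\varepsilon=1/(256k^6)$, and fix any admissible profile $x$. Say that two edges $e,e'$ at the same right vertex, possibly equal, *collide* if
$$z_{u(e)},\,z_{u(e')}\le8k\qquad\text{and}\qquad z_{e,\tau},\,z_{e',\tau}\ge1/k\ \text{ for some }\tau.$$
Choose $v$ with probability proportional to its degree, and then two independent uniform edges at $v$. Let $\chi$ be the probability that they collide.

*Claim 1: $\chi\le64k^4\varepsilon$.* Label each left vertex $u$ by $\sigma$ with probability $z_{u,\sigma}/z_u$. To label a right vertex $v$, pick a uniform edge $e'$ at $v$, draw a fresh label for $u(e')$ by the same rule, and apply $\varphi_{e'}$. Use an arbitrary label wherever these rules are undefined.

If $e$ collides with the chosen edge $e'$, then $e$ is satisfied with probability at least $(1/(8k^2))^2$. So the expected fraction of satisfied edges is at least $\chi/(64k^4)$. This fraction is at most $\varepsilon$, which proves the claim.

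*Claim 2: Some tuple has $\sum_iz_{u(e_i)}\le8k$ and no collision between two different positions.* Choose $v$ proportionally to its degree, and then a uniform tuple at $v$. For each $i$,
$$\mathbb E\,z_{u(e_i)}\le2\sum_u\pi(u)z_u=2\|x\|\le2.$$
By Markov's inequality, the first condition fails with probability at most $1/4$.

Any two positions collide with probability at most $4\chi$. So the second condition fails with probability at most
$$\binom k2\cdot4\chi\le128k^6\varepsilon=\tfrac12.$$
The two failure probabilities sum to less than $1$, which proves the claim.

Take the tuple from Claim 2, and apply Lemma C.3 with $y_i=z_{u(e_i)}$ to obtain $w$. Fix any $\tau$. Since every $y_i\le8k$ and there is no collision, at most one position has $z_{e_i,\tau}\ge1/k$. That position contributes at most $w_iy_i\le32/(bH_K)$ to (7). All other positions together contribute at most $1/k$. The corresponding guard therefore has
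$$\Gamma_t(x)\le\frac2k+\frac{32}{bH_K}\le\frac{34}{bH_K}.$$
Such a guard exists for every $x$. Since $bH_K/34\le\kappa$, Lemma A.1 rules out $\rho$-feasibility for every $\rho<bH_K/34$. □

*Proof of Theorem 3.7.* For part 1, start from Fact C.1. Let $b$ be the largest even integer with $256\cdot4^{6b}\le\nu^\gamma$, and let $K=2^b$. Since $k\le4^b$, the soundness $\nu^{-\gamma}$ is at most $1/(256k^6)$, so Lemma C.4 applies.

We have $b=\Theta(\log\nu)$, $H_K\ge b\ln2$ and $\ell\le\mathrm{poly}(\nu)$. The gap is thus $\Omega(\log^2\nu)=\Omega(\log^2\ell)$. The instance is built in time $2^{O(\sqrt\nu)}$, so a polynomial-time distinguisher would contradict ETH.

For part 2, start from Fact C.2 with $C=13$, and let $b=K=2\lceil\log_2\nu\rceil$. Then $256k^6=O(\log^{12}\nu)$, so Lemma C.4 applies for large $\nu$. The reduction is polynomial, and the gap is $\Omega(\log\nu\log\log\nu)=\Omega(\log\ell\log\log\ell)$.

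In both parts $\ell\ge q^2\ge k^2$, so the number of agents grows with $\nu$. □

## D Hardness for Linear Mechanisms

*Proof of Theorem 4.2.* Take the Label Cover instance of Fact C.1. The features are the pairs $(u,\sigma)$ of a left vertex and a left label. The agents are the right vertices $v$. There are two kinds of actions.

- Each left vertex $u$ gives an inadmissible action. For every agent, it produces all the features $(u,\sigma)$ at rate $1$.
- Each right label $\tau$ gives an admissible action. For agent $v$, it produces $(u,\sigma)$ at rate $\Pr[u(e)=u\text{ and }\varphi_e(\sigma)=\tau]$, where $e$ is a uniform edge at $v$.

Suppose a labeling satisfies every edge, and let $\beta$ be the indicator vector of its left labels. Every action has marginal payoff at most $1$. For agent $v$, the action given by the label of $v$ has payoff exactly $1$. So every agent has an admissible best response.

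Conversely, suppose $\beta$ $\rho$-incentivizes admissible profiles for all agents. Scale it so that $\max_u\sum_\sigma\beta_{u,\sigma}=1$. Every agent can then score $1/\rho$ with effort $1/\rho$. So each agent $v$ has an admissible action $\tau_v$ with marginal payoff at least $1/\rho$.

Label each $v$ by $\tau_v$. Label each $u$ by $\sigma$ with probability $\beta_{u,\sigma}$, and arbitrarily with the remaining probability. The expected fraction of satisfied edges at $v$ is at least the marginal payoff of $\tau_v$. Hence the value is at least $1/\rho$.

For an unsatisfiable formula, this forces $\rho\ge\nu^\gamma$. Since $\ell\le\mathrm{poly}(\nu)$, we have $\nu^\gamma>\ell^{\gamma'}$ for a suitable constant $\gamma'>0$. The reduction takes time $2^{O(\sqrt\nu)}$, so a polynomial-time distinguisher would contradict ETH. □
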